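# A Short Proof of Size Control for the Sup Score Test with Very Many Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dovì (2021) states that a block-bootstrap Sup Score test controls size with dependent data and exponentially many instrumental variables (IVs). I give a short, self-contained proof over the whole range of dimensions and block lengths in that statement. Conditioning on the bootstrap multipliers, instead of on the data, lets one Gaussian approximation handle both the statistic and its critical value. No lower bound on any long-run variance is needed. The printed assumptions do require correction: they are inconsistent as they stand, and the statement is false if only the evident misprint is removed. I prove it under conditions implied by those used in the original argument, and show by example that none of the corrections can be omitted.

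## 1 Introduction

Single-equation macroeconomic relations, such as the New Keynesian Phillips Curve, often come with more valid IVs than observations. The Sup Score test of Belloni et al. (2012) avoids selecting among them by using the largest sample moment as its statistic. Dovì (2021, Theorem 1) adapts the test to time series by means of a block multiplier bootstrap, and states that its asymptotic size does not exceed the nominal level.

The proof given there checks the hypotheses of three theorems of Zhang and Cheng (2014, 2018), and the work lies in those theorems. They follow the route that Chernozhukov et al. (2013) developed for independent data. One approximates the statistic by a Gaussian maximum, conditions on the data, shows that all entries of the bootstrap covariance matrix concentrate simultaneously, and applies a Gaussian comparison theorem. Zhang and Wu (2017), Chernozhukov et al. (2019) and Chang et al. (2024) give related results for time series. A recent kernel Sup Score test (arXiv:2612.36553) builds on the last of these, under mixing, sub-exponential tails and non-degenerate variances. Jirak et al. (2026) obtain sharp Gaussian approximation rates by a much longer argument, which requires moments of order $\log(kT)$ for $k$ series of length $T$.

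The first contribution of this paper is a proof that bypasses the bootstrap covariance estimator. Given the multipliers, finitely many bootstrap draws are weighted sums of the original series. Their covariance depends on the multipliers through a few scalar sums, which Chebyshev's inequality controls. The lemma that approximates the statistic therefore approximates these draws too, and Markov's inequality then bounds the critical value from below. The proof needs no truncation of tails, no alternation of large and small blocks, and no separate Gaussian comparison theorem. Beyond elementary facts, it uses only the classical inequalities of Burkholder and Anderson.

The second contribution concerns the assumptions. I identify the corrections that the printed statement needs, drop one of its five conditions, and allow all long-run variances to vanish.

The individual devices have precedents. Studying the bootstrap through independent replicates goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019). Csörgő et al. (2012) condition on bootstrap weights in a scalar problem. Lemma 1 combines the smoothing and interpolation used by Chernozhukov et al. (2013) and Zhang and Cheng (2014) with the usual Stein expansion under local dependence (Barbour et al., 1989; Fang, 2019). Lemma 2 is a weak form of a bound of Vijaykumar (2026), which refines Nazarov (2003); my proof of it uses a monotonicity idea from Chernozhukov et al. (2015). Finite-memory and martingale decompositions are standard in the framework of Wu (2005). What I add is the way in which these devices are combined.

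**Notation.** For a vector, matrix or tensor, $|\cdot|$ is the largest absolute entry and $|\cdot|_1$ is the sum of the absolute entries. The entrywise inner product is $\langle\cdot,\cdot\rangle$, the $L^p$ norm is $\|\cdot\|_p$, and $\preceq$ is the positive semidefinite order. Constants in $\lesssim$ and $\asymp$ do not depend on $T$, $k$ or any running index.

**Organisation of the paper.** Section 2 sets out the model. Section 3 describes the test and states the assumptions and results. Section 4 concludes. Appendix A treats the counterexamples, and Appendix B contains the entire proof of the theorem.

## 2 Model

Consider the relation $y=g(\theta)+\varepsilon$, where $g$ is a known function of the parameter and of observed covariates. There are $T$ observations and a $k\times1$ vector of IVs $Z_t$ with $\mathbb E[Z_t\varepsilon_t]=0$. The first stage is unrestricted.

Under $H_0:\theta=\theta_0$, the residual $y-g(\theta_0)$ equals $\varepsilon$. The test then depends on the data only through the scores
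$$X_t=Z_t\varepsilon_t\in\mathbb R^k .$$
Both $k$ and the law of the scores may vary with $T$.

## 3 Methodology

### 3.1 The Sup Score Test

Let $B$ be the block length, $n=\lfloor T/B\rfloor$, and $\bar X=T^{-1}\sum_{t\le T}X_t$. Let $e_1,\dots,e_n$ be i.i.d. standard normal multipliers, independent of the data. The statistic and its bootstrap counterpart are
$$\mathcal R=\Big|\frac1{\sqrt T}\sum_{t=1}^TX_t\Big|,\qquad L=\Big|\frac1{\sqrt T}\sum_{i=1}^ne_i\sum_{t=(i-1)B+1}^{iB}(X_t-\bar X)\Big|.$$
The test rejects when $\mathcal R>c(\alpha)$, where
$$c(\alpha)=\inf\{x:\mathbb P(L\le x\mid X_1,\dots,X_T)\ge1-\alpha\}.$$

Put $e_{n+1}=0$ and $\bar e=(B/T)\sum_ie_i$. Then
$$L=\Big|\frac1{\sqrt T}\sum_{t=1}^Tw_tX_t\Big|,\qquad w_t=e_{\lceil t/B\rceil}-\bar e,\qquad \mathbb E\bar e^2\le\frac1n.\tag{1}$$
The formula in Dovì (2021) can also be read as subtracting $\bar X$ once per block. That divides $\bar e$ by $B$ and changes none of the arguments below.

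### 3.2 Size of the Test

**Assumption 1.** The following hold with constants $c_0,C_0>0$, $\rho\in(0,1)$, $b\ge0$ and $\tilde b$ that do not depend on $T$.

i. $X_t=\mathcal G(\dots,u_{t-1},u_t)$ for a measurable map $\mathcal G$ and i.i.d. $u_t$.

ii. $\mathbb EX_t=0$, $\max_j\mathbb EX_{tj}^2\ge c_0$, $\max_j\mathbb EX_{tj}^4\le C_0$, and $\mathbb E\max_jX_{tj}^4\le C_0T^\kappa$, where $\kappa=(3-12\tilde b-13b)/8$.

iii. $k\lesssim\exp(T^b)$ and $B\asymp T^{\tilde b}$, with $b<1/15$, $4\tilde b+7b<1$ and $\tilde b>2b$.

iv. $\max_j\mathbb E|X_{tj}-X^*_{tj}|^4\le C_0\rho^t$ for $t\ge1$, where $X_t^*$ is obtained from $X_t$ by replacing $(u_l)_{l\le0}$ with an independent copy.

Assumption 1.i and the restrictions on the exponents are those of Dovì (2021). Assumption 1.iv follows from the geometric moment contraction imposed there, for any moment order of at least four.

One printed condition is omitted. It bounds $\sum_l|l|\,\mathbb E|X_{0j}X_{lh}|$, and it cannot hold. Indeed, $X_l^*$ is independent of $X_0$, so the contraction gives $\mathbb E|X_{0j}X_{lj}|\to(\mathbb E|X_{0j}|)^2>0$ and the series diverges. The modulus presumably belongs outside the expectation. In that form the condition is redundant, because
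$$|\mathbb EX_{0j}X_{lh}|=|\mathbb EX_{0j}(X_{lh}-X_{lh}^*)|\lesssim\rho^{l/4}\qquad(l\ge1).$$

Assumption 1 also makes explicit three things that the original proof uses but its hypotheses do not say.

- **Block length.** The printed condition is only $B\lesssim T^{\tilde b}$. The original proof treats $\tilde b$ as the actual growth rate.
- **Fourth moments.** The printed condition is only $\mathbb EX_{tj}^4<\infty$ for each $j$. The original proof uses uniform bounds and moves the maximum over $j$ inside the expectation. It invokes Assumption 2.1 of Zhang and Cheng (2018) with the fourth power and scale $T^{\kappa/4}$, which is the last bound in Assumption 1.ii.
- **Non-degeneracy.** The printed condition is $\mathbb EX_{tj}^2>0$. The original proof uses a uniform lower bound on all long-run variances. I require only that one marginal variance stay away from zero. For a fixed, growing list of IVs, the printed condition already implies this.

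None of the three can be left out.

**Example 1.** Fix $\alpha\in(0,1)$, and let $b>0$ and $\tilde b$ satisfy the inequalities in Assumption 1.iii. In each case below, every part of Assumption 1 holds other than the one named.

a. If only $B\lesssim T^{\tilde b}$ is required, the rejection probability can converge to a limit above $\alpha$.

b. Without the bound on $\mathbb E\max_jX_{tj}^4$, it can converge to one, even if the scores are i.i.d. over $t$ and every variance is at least one.

c. Without the lower bound $c_0$, it can converge to one, even if every variance is positive.

*Proof.* See Appendix A. ∎

Zhang and Wu (2017) and Kock and Preinerstorfer (2023) exhibit failures related to part b for Gaussian critical values. Here the critical value is the bootstrap one.

**Theorem 1.** Let Assumption 1 and $H_0$ hold. Then, for every $\alpha\in(0,1)$,
$$\limsup_{T\to\infty}\mathbb P(\mathcal R>c(\alpha))\le\alpha .$$

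*Proof.* See Appendix B. ∎

Since the law may vary with $T$, the bound is uniform over all processes that satisfy Assumption 1 with the same constants.

## 4 Conclusion

Size control of the Sup Score test follows from one Gaussian approximation for weighted sums, applied once with constant weights and once with bootstrap weights. The argument covers the full range of exponents in Dovì (2021) and permits degenerate long-run variances. Like the original theorem, the result gives no rate of convergence and does not address in-sample standardisation of the IVs.

## Appendix A: Proof of Example 1

It suffices to specify the scores, since one can take independent random signs $\varepsilon_t$ and set $Z_t=\varepsilon_tX_t$.

**a.** Let $k=B=1$ and $X_t=u_t+u_{t-1}$, with $u_t$ standard normal. Let $N$ be standard normal and $\mathbb P(|N|>z)=\alpha$. Then $\mathcal R$ converges in law to $2|N|$, while $c(\alpha)\to\sqrt2z$ in probability. The rejection probability tends to $\mathbb P(|N|>z/\sqrt2)>\alpha$.

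**b.** Put $\lambda=\lceil\log T\rceil$. Take independent random signs $v_t$, Bernoulli variables $\xi_t$ with mean $\lambda/T$, and variables $U_t$ uniform on $\{1,\dots,T^4\}$. Index the coordinates by the subsets $H\subset\{1,\dots,T^4\}$ of size $2\lambda$, and set
$$X_{tH}=v_t+T\big(\xi_t1\{U_t\in H\}-p\big),\qquad p=2\lambda^2/T^5 .$$
These scores are centred and i.i.d. over $t$. Moreover, $\log k\lesssim\log^2T$, $\mathbb EX_{tH}^2\ge1$ and $\mathbb EX_{tH}^4\lesssim1+T^4p\lesssim1$.

The number $\nu$ of times with $\xi_t=1$ satisfies $\nu/\lambda\to1$ in probability. When $\nu\le2\lambda$, some $H$ contains all the corresponding $U_t$, and so $\mathcal R/\sqrt T\ge\nu-2$. On the other hand, Equation (1) gives
$$\frac L{\sqrt T}\le\frac2T\sum_t|w_t|+\max\Big\{\sum_t\xi_tw_t^+,\ \sum_t\xi_tw_t^-\Big\}.$$
The first term is $O_P(1)$. With probability $1-O(\lambda^2B/T)$, the $\nu$ times lie in distinct complete blocks. By the law of large numbers, both sums in the maximum are therefore $\lambda\{(2\pi)^{-1/2}+o_P(1)\}$.

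Hence $\mathbb P(L>\lambda\sqrt T/2)\to0$, and Markov's inequality gives $\mathbb P(c(\alpha)>\lambda\sqrt T/2)\to0$. The test rejects with probability tending to one.

The same failure occurs along a subsequence for one fixed list of IVs. Concatenate independent copies of the construction for sample sizes $T_i$ with $T_{i-1}=o(\log T_i)$, and use the first $i$ groups at $T=T_i$. The earlier groups cannot decrease $\mathcal R$, and they contribute $o_P(\lambda)$ to $L/\sqrt T$.

**c.** Divide the scores in part b by $T$. They become bounded by 2, and the decision of the test is unchanged. ∎

## Appendix B: Proof of Theorem 1

I use two classical inequalities.

- *Burkholder (1973).* Scalar martingale differences $d_t$, in forward or reverse time, satisfy $\|\sum_td_t\|_4^2\lesssim\sum_t\|d_t\|_4^2$.
- *Anderson (1955).* If $G_1,G_2$ are centred Gaussian vectors with $\operatorname{Var}G_1\preceq\operatorname{Var}G_2$, then $\mathbb P(|G_1|>x)\le\mathbb P(|G_2|>x)$ for all $x$.

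### B.1 Two Lemmas

**Lemma 1.** Let $(\zeta_i)$ be a finite sequence of centred vectors in $\mathbb R^d$ with finite fourth moments. Suppose that two subfamilies are independent whenever their index sets are at distance at least two. Let $S=\sum_i\zeta_i$, $G\sim\mathcal N(0,\Omega)$ and $\ell=\log(2d)$. For $x\in\mathbb R$ and $\delta>0$, both
$$\mathbb P(|S|\le x)-\mathbb P(|G|\le x+\delta)\qquad\text{and}\qquad\mathbb P(|G|\le x)-\mathbb P(|S|\le x+\delta)$$
are at most a universal constant times
$$\frac{\ell}{\delta^2}|\operatorname{Var}S-\Omega|+\frac{\ell^2}{\delta^3}\max_j\sum_i\mathbb E|\zeta_{ij}|^3+\frac{\ell^3}{\delta^4}\sum_i\mathbb E|\zeta_i|^4.\tag{B.1}$$

*Proof.* Put $\beta=2\ell/\delta$ and $M(y)=\beta^{-1}\log\sum_j(e^{\beta y_j}+e^{-\beta y_j})$, so that $|y|\le M(y)\le|y|+\delta/2$. Fix a smooth $h:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Then $F(y)=h((M(y)-x)/\delta)$ satisfies
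$$1\{|y|\le x\}\le F(y)\le1\{|y|\le x+\delta\}.$$
It therefore suffices to bound $|\mathbb EF(S)-\mathbb EF(G)|$.

As a function of $z=(y,-y)$, $M$ has as its gradient the probability vector $\pi_j\propto e^{\beta z_j}$, and $\partial\pi_j/\partial z_l=\beta\pi_j(1\{j=l\}-\pi_l)$. Repeated differentiation gives $|\nabla^pM|_1\lesssim\beta^{p-1}$ for $1\le p\le4$. By the chain rule,
$$K_p:=\sup_y|\nabla^pF(y)|_1\lesssim\ell^{p-1}\delta^{-p}.$$

Take $G$ independent of $(\zeta_i)$. For $\tau\in(0,1)$, put $a=\sqrt\tau$ and $W=aS+\sqrt{1-\tau}\,G$, and write $F_p=\nabla^pF(W)$. Gaussian integration by parts gives
$$2\frac{d}{d\tau}\mathbb EF(W)=\frac1a\sum_i\mathbb E\langle F_1,\zeta_i\rangle-\langle\mathbb EF_2,\Omega\rangle.\tag{B.2}$$

Fix $i$, let $U_p=\sum_{|l-i|\le p}\zeta_l$, and define
$$Q_1=\zeta_i,\qquad Q_2=\zeta_i\otimes U_1,\qquad Q_3=(Q_2-\mathbb EQ_2)\otimes U_2-\tfrac12Q_2\otimes U_1.$$
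Each $Q_p$ is a function of $(\zeta_l)_{|l-i|<p}$, and so is independent of $W-aU_p$. Hence
$$\mathbb E\langle\nabla^pF(W-aU_p),\,Q_p-\mathbb EQ_p\rangle=0,\qquad p=1,2,3.$$
Expand these three identities about $W$, with fourth derivatives in the remainder. Writing $R_i=K_4\sum_{|l-i|\le3}\mathbb E|\zeta_l|^4$ and using Hölder's inequality,
$$\begin{aligned}
a^{-1}\mathbb E\langle F_1,\zeta_i\rangle&=\mathbb E\langle F_2,Q_2\rangle-\tfrac a2\,\mathbb E\langle F_3,Q_2\otimes U_1\rangle+O(R_i),\\
\mathbb E\langle F_2,Q_2\rangle&=\langle\mathbb EF_2,\mathbb EQ_2\rangle+a\,\mathbb E\langle F_3,(Q_2-\mathbb EQ_2)\otimes U_2\rangle+O(R_i),\\
\mathbb E\langle F_3,Q_3\rangle&=\langle\mathbb EF_3,\mathbb EQ_3\rangle+O(R_i).
\end{aligned}$$
Together they give
$$a^{-1}\mathbb E\langle F_1,\zeta_i\rangle=\langle\mathbb EF_2,\mathbb EQ_2\rangle+a\langle\mathbb EF_3,\mathbb EQ_3\rangle+O(R_i).$$

Now sum over $i$. We have $\sum_i\mathbb EQ_2=\operatorname{Var}S$. Applying Hölder's inequality to each entry gives $|\sum_i\mathbb EQ_3|\lesssim\max_j\sum_i\mathbb E|\zeta_{ij}|^3$. Thus (B.2) is bounded in absolute value by a constant times (B.1). Integrate over $\tau$. ∎

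**Lemma 2.** Let $G$ be a centred Gaussian vector in $\mathbb R^k$, and let $\ell\ge\log(2k)$. For $x,\eta>0$,
$$\mathbb P(x<|G|\le(1+\eta)x)\le3\eta\ell+e^{-\ell}.$$

*Proof.* Let $\sigma_j^2=\mathbb EG_j^2$. The probability that $|G_j|>x$ for some $j$ with $\sigma_j<x/(2\sqrt\ell)$ is at most $2ke^{-2\ell}\le e^{-\ell}$. For the remaining $j$, if there are any, list the variables $\pm G_j/\sigma_j$ as $g_i$, with thresholds $a_i=x/\sigma_j\le2\sqrt\ell$. It is enough to bound the probability that $0<\max_i(g_i-a_i)\le\epsilon$, where $\epsilon=2\eta\sqrt\ell$.

Let $J$ be the smallest index attaining this maximum. Fix $i$ and condition on the residuals $g_l-\mathbb E[g_lg_i]g_i$, which are independent of $g_i$. Correlations are at most one, so every $g_i-g_l$ is then non-decreasing in $g_i$. Thus, up to a null set, $\{J=i\}$ has the form $\{g_i>z\}$ with $z\in[-\infty,\infty]$. On $(z,\infty)$, the standard normal density $\phi$ is at most $\phi(z^+)=\int_z^\infty y^+\phi(y)\,dy$. Therefore
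$$\mathbb P(J=i,\ 0<g_i-a_i\le\epsilon)\le\epsilon\,\mathbb E[g_i^+1\{J=i\}].$$
Summing over $i$ gives at most $\epsilon\,\mathbb E\max_i|g_i|\le\epsilon\sqrt{2\ell}\le3\eta\ell$. ∎

### B.2 Proof of the Theorem

Assumption 1.iii gives $2b<\tilde b$ and
$$11b+2\tilde b<7b+4\tilde b<1,\qquad 10b+2\tilde b+\kappa=\frac{3+(4\tilde b+7b)+60b}{8}<1.$$
Hence, for $m=\lceil T^{b_1}\rceil$ with $b_1>b$ close enough to $b$,
$$\log(kT)=o(m),\qquad m^2=o(B),\qquad m^{11}B^2=o(T),\qquad m^{10}B^2T^\kappa=o(T).\tag{B.3}$$
Throughout, $T$ is large.

**Step 1: Finite memory.** Let $X_t^{(l)}=\mathbb E[X_t\mid u_{t-l+1},\dots,u_t]$, with $X_t^{(0)}=0$, and put $Y_t=X_t^{(m)}$. Since $X_l-X_l^{(l)}=\mathbb E[X_l-X_l^*\mid(u_t)_{t\in\mathbb Z}]$, Assumption 1 and stationarity give $\|X_{tj}-X_{tj}^{(l)}\|_4\lesssim\rho^{l/4}$. In particular,
$$\mathbb E|X_t-Y_t|\lesssim k\rho^{m/4}\lesssim T^{-2}.\tag{B.4}$$

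For fixed $l$, the variables $X_{tj}^{(l)}-X_{tj}^{(l-1)}$ are reverse martingale differences in $t$, with $L^4$ norms $\lesssim\rho^{l/4}$. Apply Burkholder's inequality and sum over $1\le l\le m$. For all deterministic weights, this gives
$$\Big\|\sum_tw_tY_{tj}\Big\|_4^2\lesssim\sum_tw_t^2.\tag{B.5}$$
Jensen's inequality also gives $\mathbb E|Y_t|^4\le C_0T^\kappa$. Write $S(w)=T^{-1/2}\sum_{t\le T}w_tY_t$, and let $\mathbf 1$ denote the constant weights one.

**Step 2: The reference Gaussian.** Let $V_N=\operatorname{Var}(Y_1+\dots+Y_N)$, $\Sigma=V_B/B$ and $s^2=\max_j\Sigma_{jj}$. For $N\ge m$, the matrix $V_N=\sum_{|l|<m}(N-|l|)\mathbb E[Y_0Y_l^\top]$ is affine in $N$. So $V_B$ is a convex combination of $V_m\succeq0$ and $V_T$, with weight $(B-m)/(T-m)$ on the latter. Consequently,
$$(1-m/B)\operatorname{Var}S(\mathbf 1)\preceq\Sigma,\qquad\text{and so}\qquad|\operatorname{Var}S(\mathbf 1)|\le2s^2.\tag{B.6}$$

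Next, $Y_1$ and $Y_{B+1}$ are independent, and $Y_1-Y_{B+1}$ is the difference of two sums of $B$ consecutive terms. Hence $2\mathbb EY_{1j}^2\le4Bs^2$ for every $j$. Since $\max_j\|Y_{1j}\|_2\ge\sqrt{c_0}-o(1)$, it follows that $s^2\gtrsim1/B$.

Let $G\sim\mathcal N(0,\Sigma)$ and fix $\alpha_1\in(\alpha,1)$. As $s>0$, the law of $|G|$ has no atoms, so there is a $q$ with $\mathbb P(|G|>q)=\alpha_1$. A coordinate of variance $s^2$ shows that $1-\alpha_1\le q/s$. Put $\delta=q/m$. Then
$$\delta^{-1}\lesssim m/s,\qquad s^{-2}\lesssim B.\tag{B.7}$$
I will show that the deterministic threshold $q-2\delta$ separates the statistic from the critical value, except with probability $\alpha_1+o(1)$.

**Step 3: Weighted sums.** Fix an integer $r$ and deterministic weight sequences $w^1,\dots,w^r$. Let $S=(S(w^1),\dots,S(w^r))\in\mathbb R^{rk}$, and let $\Omega$ be a covariance matrix with $|\Omega|\le2s^2$. Put
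$$D=\frac{|\operatorname{Var}S-\Omega|}{s^2},\qquad\mu=\frac1T\sum_{t,v}(w_t^v)^4.$$
I claim that the conclusion of Lemma 1 holds for this $S$ and $\delta$, with an error of order at most
$$m^3D+\Big\{(1+D)\,\mu\,\frac{m^{11}B^2}{T}\Big\}^{1/2}+\mu\,\frac{m^{10}B^2T^\kappa}{T}.\tag{B.8}$$

To see this, let $\mathbb E_t$ denote expectation given $(u_l)_{l\le t}$. Write $S=\sum_i\zeta_i$, where
$$\zeta_i=\mathbb E_{im}S-\mathbb E_{(i-1)m}S,\qquad 0\le i\le\lceil T/m\rceil.$$
Only the $Y_t$ with $|t-im|<m$ contribute to $\zeta_i$. Thus $\zeta_i$ is a function of the $u_l$ with $(i-2)m<l\le im$, and Lemma 1 applies.

The three moment sums below are bounded using, respectively, the orthogonality of martingale differences, (B.5), and $\mathbb E|Y_t|^4\le C_0T^\kappa$. The last two bounds also use Jensen's inequality and the fact that each $t$ contributes to at most two $\zeta_i$:
$$\sum_i\mathbb E\zeta_{ij}^2\le(2+D)s^2,\qquad\sum_i\mathbb E\zeta_{ij}^4\lesssim\frac{\mu m}{T},\qquad\sum_i\mathbb E|\zeta_i|^4\lesssim\frac{\mu m^3T^\kappa}{T}.$$
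By Cauchy–Schwarz, the first two give $\sum_i\mathbb E|\zeta_{ij}|^3\lesssim s\{(1+D)\mu m/T\}^{1/2}$. Substitute these bounds into (B.1), and use $\log(2rk)\le m$ and (B.7). The result is (B.8).

**Step 4: The statistic.** Let $G_0\sim\mathcal N(0,\operatorname{Var}S(\mathbf 1))$. Apply Step 3 with $r=1$, $w^1=\mathbf 1$ and $\Omega=\operatorname{Var}S(\mathbf 1)$. Then $D=0$ and $\mu=1$, so (B.8) tends to zero by (B.3). Replacing $X_t$ with $Y_t$ changes $\mathcal R$ by $O_P(T^{-3/2})=o_P(\delta)$, by (B.4) and (B.7). Also, $\operatorname{Var}\{(1-1/m)G_0\}\preceq\Sigma$ by (B.6) and $m^2\le B$. Therefore
$$\begin{aligned}
\mathbb P(\mathcal R>q-2\delta)&\le\mathbb P(|S(\mathbf 1)|>q-3\delta)+o(1)\\
&\le\mathbb P(|G_0|>q-4\delta)+o(1)\\
&\le\mathbb P(|G|>q-5\delta)+o(1)\\
&=\alpha_1+o(1).
\end{aligned}\tag{B.9}$$
The third line uses Anderson's inequality and $(1-1/m)(q-4\delta)\ge q-5\delta$. The last line is Lemma 2 with $x=q-5\delta$, $\eta=5/(m-5)$ and $\ell=\log(2kT)=o(m)$.

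**Step 5: The critical value.** Draw $r$ independent multiplier sequences $e^1,\dots,e^r$. Let $w^v$ and $L^v$ be the corresponding weights and bootstrap statistics in (1). Condition on the multipliers. With $A_i$ the $i$th block sum of the $Y_t$,
$$S(w^v)=\frac1{\sqrt T}\sum_{i=1}^ne_i^vA_i-\bar e^vS(\mathbf 1).$$
Non-adjacent $A_i$ are independent. Put $\Gamma=\mathbb E[A_1A_2^\top]$. For two draws $v$ and $v'$, the conditional covariance of the first terms is
$$\frac1T\Big\{V_B\sum_ie_i^ve_i^{v'}+\Gamma\sum_ie_i^ve_{i+1}^{v'}+\Gamma^\top\sum_ie_{i+1}^ve_i^{v'}\Big\}.$$

By Chebyshev's inequality, the first scalar sum is $n1\{v=v'\}+O_P(\sqrt n)$ and the other two are $O_P(\sqrt n)$. Moreover, $|V_B|,|\Gamma|\le Bs^2$ and $nB/T=1+O(1/n)$. So the display equals $1\{v=v'\}\Sigma+O_P(s^2n^{-1/2})$ in the norm $|\cdot|$. Including the terms $\bar e^vS(\mathbf 1)$ adds an error of the same order, by (1), (B.6) and Cauchy–Schwarz.

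Now apply Step 3 conditionally, with $\Omega=I_r\otimes\Sigma$. We have $D=O_P(n^{-1/2})$ and $\mu=O_P(1)$. Since $m^6/n\to0$ by (B.3), the bound (B.8) tends to zero in probability. A difference of probabilities is at most one, so bounded convergence removes the conditioning. As in Step 4, replacing $X_t$ with $Y_t$ changes each $L^v$ by $o_P(\delta)$. Hence
$$\mathbb P\big(\max_vL^v\le q-2\delta\big)\le\mathbb P(|S|\le q-\delta)+o(1)\le\mathbb P(|G|\le q)^r+o(1)=(1-\alpha_1)^r+o(1).$$

Given the data, the $L^v$ are i.i.d. The left-hand side therefore equals $\mathbb E[\hat p^{\,r}]$, where $\hat p=\mathbb P(L\le q-2\delta\mid X_1,\dots,X_T)$. If $c(\alpha)\le q-2\delta$, then $\hat p\ge1-\alpha$. By Markov's inequality,
$$\limsup_{T\to\infty}\mathbb P(c(\alpha)\le q-2\delta)\le\Big(\frac{1-\alpha_1}{1-\alpha}\Big)^r.$$
This holds for every $r$, so the left-hand side is zero. Combining this with (B.9),
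$$\mathbb P(\mathcal R>c(\alpha))\le\mathbb P(\mathcal R>q-2\delta)+\mathbb P(c(\alpha)\le q-2\delta)\le\alpha_1+o(1).$$
Since $\alpha_1\in(\alpha,1)$ was arbitrary, the theorem follows. ∎
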